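# FINDING GENERALIZED WALRAS–WALD EQUILIBRIUM WITH BOUNDED SENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlike the solution of a linear program, the Generalized Walras–Wald Equilibrium (GE) is a Lipschitz function of the price and factor data. R. Polyak's projected pseudo-gradient method keeps this property, with twice the constant. It reaches relative accuracy $\varepsilon$ in $2\kappa^2\ln(1/\varepsilon)$ steps, where $\kappa$ is the condition number. We determine how far this bound can be improved when sensitivity is kept under control.

We consider all deterministic methods whose iterates are locally Lipschitz in the data and whose output obeys the Lipschitz bound of the GE up to a factor $\Lambda\ge2$. The least number of steps is
$$(1+o(1))\,\frac{\kappa^2\ln^2(1/\varepsilon)}{2\ln(\Lambda/\varepsilon)}$$
when $\varepsilon\to0$ and $\ln(\Lambda/\varepsilon)=o(\kappa\ln(1/\varepsilon))$. The upper bound holds in every dimension. The lower bound holds for every technological matrix whose norm is at most half the Lipschitz constant of the pseudo-gradient, provided that goods outnumber factors by at least $\kappa^4\Lambda\varepsilon^{-3}$. Under these conditions Polyak's bound can be improved, at his own sensitivity, by an asymptotic factor of four and no more.

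## 1. Introduction

The GE was proposed in [15] as a replacement for Linear Programming (LP) in resource allocation. One of the arguments for it in [8] is that an LP solution can jump after an arbitrarily small change of prices or resources. The GE cannot. If the pseudo-gradient is strongly monotone with modulus $\gamma$, a change of size $\delta$ in the data moves the GE by at most $\delta/\gamma$.

What one uses in practice, however, is the output of a pricing mechanism rather than the exact equilibrium. The mechanism of [8] is a contraction, and its output moves by at most $2\delta/\gamma$. Its complexity bound is $2\kappa^2\ln(1/\varepsilon)$ steps, where $\kappa=L/\gamma$ and $L$ is the Lipschitz constant of the pseudo-gradient.

The extragradient method [5], [11], applied to the GE in [9], needs only $O(\kappa\ln(1/\varepsilon))$ steps. This order is optimal for strongly monotone problems (see [14], and [4] for randomized methods on linear systems). So the factor $\kappa^2$ looks like a defect of one particular method.

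Our purpose is to show that in large economies $\kappa^2$ is the cost of bounded sensitivity. For deterministic mechanisms whose iterates are locally Lipschitz in the data, we find the trade-off between speed and sensitivity, including its leading constant. A mechanism may use unlimited memory and computation, and its steps need not lie in the span of the observed vectors.

The closest earlier results known to us concern minimization. Nesterov's method can amplify small perturbations exponentially [1], [13], and the derivatives of heavy ball iterates can diverge [2]. A statistical trade-off between stability and convergence is given in [3]. For sector-bounded gradients, gradient descent is optimal among linear time-invariant methods [6]. No result on minimization can give a bound of order $\kappa^2$, because there gradient descent is already stable and takes $O(\kappa\ln(1/\varepsilon))$ steps. Our obstruction comes from the antisymmetric part of the Jacobian of the price function.

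The idea is as follows. The derivative of the output with respect to prices is affine in the Jacobian at each visited point, and these Jacobians can be changed independently without changing any observation. Bounded sensitivity therefore forces certain Fourier coefficients of the derivative to decay at a Gaussian rate. Accuracy permits only exponential decay.

Section 2 defines the mechanisms and Section 3 linearizes them. The lower bound is proved in Section 4. Section 5 gives a method that attains it.

## 2. Pricing mechanisms and the basic requirements

Fix an $m\times n$ technological matrix $A\ge0$, numbers $0<\gamma<L$, and a starting point $y^0=(x^0,\lambda^0)$ in the interior of $\Omega=\mathbf R^n_+\times\mathbf R^m_+$. An *economy* is a price function $c$ and a factor function $b$ whose pseudo-gradient
$$g(y)=(c(x)-A^T\lambda,\ Ax-b(\lambda)),\qquad y=(x,\lambda),$$
satisfies on $\Omega$
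$$(g(y)-g(y'),y-y')\le-\gamma\|y-y'\|^2,\qquad \|g(y)-g(y')\|\le L\|y-y'\|.\tag{1}$$
Vector norms are Euclidean and matrix norms are spectral. We do not restrict the signs of $c$ and $b$. The proofs in [8] do not use them, and a strongly decreasing $c$ cannot be nonnegative on all of $\mathbf R^n_+$.

By [8], the GE is the unique $y^*\in\Omega$ with $(g(y^*),y-y^*)\le0$ for all $y\in\Omega$. Adding these inequalities for two economies and using (1) gives
$$\|y^*-\tilde y^*\|\le\gamma^{-1}\|g-\tilde g\|_\infty,\qquad \|g-\tilde g\|_\infty=\sup_\Omega\|g-\tilde g\|.\tag{2}$$

A *mechanism with $N$ steps* is a sequence of deterministic rules
$$y^s=\Phi_s\big(g(y^0),\dots,g(y^{s-1})\big)\in\Omega,\qquad 1\le s\le N.$$
The rules may depend on $A,y^0,\gamma,L$ and on the parameters $0<\varepsilon<1$ and $\Lambda\ge2$ below. We impose three requirements, each for all economies.

**A.** *Accuracy:* $\|y^N-y^*\|\le\varepsilon\|y^0-y^*\|$.

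**B.** *Regularity:* each $y^s$ is a locally Lipschitz function of $g$ in the distance $\|\cdot\|_\infty$.

**C.** *Sensitivity at most $\Lambda$:* $\|y^N-\tilde y^N\|\le\Lambda\gamma^{-1}\|g-\tilde g\|_\infty$.

Requirement B is qualitative, since its constants may be arbitrarily large. It holds whenever the rules $\Phi_s$ are locally Lipschitz, as they are for the extragradient method. Requirement C says that the final plan and prices obey (2) up to the factor $\Lambda$.

Dividing $A,b,c$ by $\gamma$, we assume in all proofs that $\gamma=1$ and $L=\kappa$. The method of [8] is
$$y^{s+1}=P_\Omega(y^s+tg(y^s)),\tag{3}$$
where $P_\Omega$ is the projection on $\Omega$. With $q=(1-2t+t^2\kappa^2)^{1/2}$, two runs of (3) satisfy
$$\|y^{s+1}-\tilde y^{s+1}\|\le q\|y^s-\tilde y^s\|+t\|g-\tilde g\|_\infty.\tag{4}$$
For $t=\kappa^{-2}$ we have $t/(1-q)=1+q\le2$. So (3) meets A–C with $\Lambda=2$ and $N=\lceil2\kappa^2\ln(1/\varepsilon)\rceil$.

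Put
$$\ell=\ln\frac1\varepsilon,\qquad \Theta=\ln\frac\Lambda\varepsilon,\qquad N_*=\frac{\kappa^2\ell^2}{2\Theta},\qquad \sigma=\max\Big\{\varepsilon,\frac{\Theta}{\kappa\ell}\Big\}.$$
The symbol $o(1)$ refers to $\sigma\to0$ and is uniform in all other data. Note that $\kappa\ge1/\sigma$. In the proofs we fix $0<\eta\le1/4$, take $\sigma$ small depending on $\eta$, and let $\eta\to0$ at the end.

## 3. Linearization of a pricing mechanism

In Sections 3 and 4 we assume
$$\|A\|\le L/2,\qquad n-m\ge\kappa^4\Lambda\varepsilon^{-3},\tag{5}$$
and we fix a mechanism that meets A–C. Set $\beta=1+\eta$ and $R=(1-\eta)\kappa$. The factor function will always be
$$b(\lambda)=Ax^0+\beta(\lambda-\lambda^0).$$

Choose a subspace $M\subset\ker A$ of even dimension $d\ge n-m-1$. Operators on $M$ are extended by zero on $M^\perp$. Let $\mathcal S$ be the convex set of skew-symmetric operators on $M$ of norm at most $R$. Let $\mathcal C$ be the class of smooth $c:\mathbf R^n\to\mathbf R^n$ with
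$$\sup_x\operatorname{dist}\big(Dc(x)+\beta I,\mathcal S\big)<\eta.$$

Every $c\in\mathcal C$ defines an economy. Indeed, at each point $Dg+\beta I$ is within $\eta$ of a skew-symmetric matrix $\begin{pmatrix}S&-A^T\\A&0\end{pmatrix}$ with $S\in\mathcal S$. Since $M\subset\ker A$, this matrix has norm $\max\{\|S\|,\|A\|\}\le R$. Hence (1) holds once $\kappa\ge2/\eta$.

Write $x^s(c)$ for the production part of $y^s$. A mechanism may return to an earlier point, so we keep track of coincidences. The *pattern* of a run is the partition of $\{0,\dots,N-1\}$ according to equality of the points $x^j$. Let $\mathcal T$ consist of the first index in each class. The *record* of the run is $f=(c(x^j))_{j\in\mathcal T}$. The pattern and the record determine the run.

**Lemma 1.** *For each pattern there is a Borel null set of exceptional records with the following property. Every other record that occurs determines, measurably, matrices $H_{sj}$ such that for every $c\in\mathcal C$ with this pattern and record, the derivatives $Z_s$ of $p\mapsto x^s(c+p)$, $p\in\mathbf R^n$, exist at $p=0$ and satisfy*
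$$Z_s=\sum_{j\in\mathcal T,\ j<s}H_{sj}\big(I+Dc(x^j)Z_j\big),\qquad 0\le s\le N.\tag{6}$$

*Proof.* Let $F$ be the set of records that occur with the given pattern. For $f\in F$ let $X(f)=(x^0,\dots,x^N)$ be the corresponding run.

Take $c$ with this pattern and record $f$. For $j\in\mathcal T$ choose a smooth compactly supported function $\chi_j$ equal to one near $x^j$ and to zero near the other $x^i$, $i\in\mathcal T$. For small $v=(v_j)_{j\in\mathcal T}$, the function $c_v=c+\sum_j\chi_jv_j$ lies in $\mathcal C$. By B, the point $x^s(c_v)$ is Lipschitz in $v$ near zero. It depends only on the $v_j$ with $j<s$. Therefore the triangular map
$$\Psi(v)=\big(c(x^j(c_v))+v_j\big)_{j\in\mathcal T}$$
is a bi-Lipschitz homeomorphism between neighborhoods of $0$ and $f$.

Let $X^c(f')$ be the run of $c_v$ for $v=\Psi^{-1}(f')$. The map $X^c$ is Lipschitz, and its component $X^c_s$ depends only on the $f'_j$ with $j<s$.

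Moreover, $X^c=X$ on $F$ near $f$. To see this, let $f'\in F$ and suppose that the two runs agree up to time $s$. If $s\in\mathcal T$, both observe $f'_s$. Otherwise both repeat the same earlier point and hence the same value of the price function. So they agree up to time $s+1$.

Countably many of these neighborhoods cover $F$. Apply Rademacher's theorem and Lebesgue's density theorem, the latter with outer measure. Outside a Borel null set, each $f\in F$ is a density point of $F$ at which one of the countably many extensions is differentiable. Let $(H_{sj})$ be the derivative of the first such extension.

At a density point, $\operatorname{dist}(f',F)=o(\|f'-f\|)$ as $f'\to f$. Any two Lipschitz extensions of $X$ thus differ by $o(\|f'-f\|)$. So for every $c$ with record $f$, the map $X^c$ has the same derivative $(H_{sj})$ at $f$.

Finally, for small $p$ the run of $c+p$ is the run of $c_v$ with all $v_j=p$. Hence
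$$x^s(c+p)=X^c_s\Big(\big(c(x^j(c+p))+p\big)_{j\in\mathcal T,\ j<s}\Big).$$
Induction on $s$ and the chain rule give (6). □

Exceptional records can be avoided by a small random perturbation. Let $\mathcal P$ be the finite-dimensional space of maps $e^{-\|x\|^2}Q(x)$, where $Q:\mathbf R^n\to\mathbf R^n$ is polynomial of degree at most $N$.

**Lemma 2.** *Let $c\in\mathcal C$. For almost every $\zeta\in\mathcal P$ with $c+\zeta\in\mathcal C$, the record of $c+\zeta$ is not exceptional.*

*Proof.* Fix a pattern and some $\zeta^0$ that produces it. Write $\mathcal P=\mathcal P_1\oplus\mathcal P_2$, where evaluation at the points $x^j(c+\zeta^0)$, $j\in\mathcal T$, maps $\mathcal P_1$ isomorphically onto $(\mathbf R^n)^{\mathcal T}$.

Suppose that $\zeta=\zeta_1+\zeta_2$ is close to $\zeta^0$ and produces the same pattern, with record $f$. Then $\zeta_1$ is the unique solution in $\mathcal P_1$ of the linear system
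$$(c+\zeta_1+\zeta_2)\big(X^{c+\zeta^0}_j(f)\big)=f_j,\qquad j\in\mathcal T.$$
This system defines a locally Lipschitz map $(f,\zeta_2)\mapsto\zeta$ between spaces of equal dimension. Such a map preserves null sets. There are finitely many patterns, and countably many neighborhoods suffice for each. □

Now consider
$$c(x)=c_0+(S-\beta I)(x-x^0)+\zeta(x),\qquad S\in\mathcal S,\quad \zeta\in\mathcal P,\quad \sup\|D\zeta\|\le\eta/2,\tag{7}$$
and suppose that its record is not exceptional. For real or complex matrices $S_j$, $j\in\mathcal T$, let $Z((S_j))$ be the matrix $Z_N$ obtained from (6) when $Dc(x^j)$ is replaced by $S_j-\beta I+D\zeta(x^j)$. We write $Z[S']$ when all arguments equal $S'$. The function $Z$ depends only on the pattern, the record and $\zeta$.

**Lemma 3.** *The function $Z$ is affine in each argument separately, and $\|Z((S_j))\|\le\Lambda$ whenever all $S_j\in\mathcal S$.*

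*Proof.* Expanding (6) gives a sum over strictly increasing chains of indices. Each $S_j$ occurs at most once in each product, which proves the first claim.

Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals one near zero and satisfies $|r\psi'(r)|\le\eta/(8\kappa)$. Since $\int_0^1dr/r$ diverges, its support can be made as small as we wish. Take it so small that the summands in
$$\hat c(x)=c(x)+\sum_{j\in\mathcal T}\psi(\|x-x^j\|)\,(S_j-S)(x-x^j)$$
have disjoint supports. On the $j$th support, $D\hat c+\beta I$ is within $\eta/4+\eta/2$ of $(1-\psi)S+\psi S_j\in\mathcal S$. Thus $\hat c\in\mathcal C$.

The function $\hat c$ has the same pattern and record as $c$, and $D\hat c(x^j)=S_j-\beta I+D\zeta(x^j)$. By Lemma 1, $Z((S_j))$ is the derivative of $p\mapsto x^N(\hat c+p)$ at zero. Requirement C bounds its norm by $\Lambda$. □

## 4. Lower bound for the number of steps

Define positive numbers $a,\omega,\rho,h,\tau$ by
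$$a=\frac{2\Theta}{\eta\ell},\quad \sinh\omega=\frac\beta a,\quad \rho=e^{-\omega},\quad h=\frac1{\sqrt{a^2+\beta^2}},\quad \tau^2=\frac{R^2}{a^2}-\cosh^2\eta.\tag{8}$$
We have $2/\eta\le a=o(\kappa)$. Hence $\tau$ is well defined, $1/(2a)\le\omega<\eta$, and $h\ge1/(2a)$.

Identify $M$ with $\mathbf C^{d/2}$. Let $J$ be the real operator on $M$ that represents multiplication by the imaginary unit. For an operator $W$ on $M$ put $S(W)=\frac a2(W-W^T)$. We test the mechanism on the random price function
$$c(x)=A^T\lambda^0+p+(S(U)-\beta I)(x-x^0)+\zeta(x).\tag{9}$$
Its three random ingredients are independent:

- $U$ is a Haar distributed unitary operator on $M$, viewed as a real matrix.
- $p$ is uniform in the ball of $M$ with center $0$ and radius $r_0=\min_jx^0_j$.
- $\zeta$ is uniform in a ball of $\mathcal P$ about $0$, small enough for (7) and for (11) below.

The run is a continuous function of $(U,p,\zeta)$. Indeed, let $c'$ have parameters close to those of $c$, and let $\chi$ be a smooth cutoff equal to one near the run of $c$. By B, the run of $c+\chi(c'-c)$ is close to that of $c$. It therefore stays where $\chi=1$ and is also the run of $c'$.

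So all quantities below are measurable. By Lemma 2 and Fubini's theorem, the record is almost surely not exceptional. We shall bound from both sides the correlations
$$\alpha_k=\frac{\mathbf E\,(x^N-x^0,\ U^kp)}{\mathbf E\|p\|^2}.$$

**Lemma 4.** *Let $K=\lfloor(\ell-2)/\omega\rfloor$. Then $\alpha_k\ge h\rho^k/2$ for some $k$ with $K\le k<2K$.*

*Proof.* Let $u=(\beta I-S(U))^{-1}p$. Then $u\in M$ and $\|u\|\le r_0$. So for $\zeta=0$ the pseudo-gradient vanishes at $(x^0+u,\lambda^0)\in\Omega$, and this point is the GE. We have
$$u=h\sum_{k\ge0}\rho^kU^kp+h\sum_{k\ge1}(-\rho)^kU^{-k}p.\tag{10}$$
To check this, multiply by $\beta I-S(U)$ and use $\frac a2(\rho^{-1}-\rho)=\beta$ and $h(\beta+a\rho)=1$.

Requirement A and (2) give $\|x^N-x^0-u\|\le\varepsilon\|u\|+2\|\zeta\|_\infty$. For a small enough ball in $\mathcal P$ it follows that
$$\mathbf E\|x^N-x^0-u\|^2\le2\varepsilon^2\,\mathbf E\|u\|^2.\tag{11}$$

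Since $e^{\theta J}U$ has the same law as $U$, we have $\mathbf E\,U^k=0$ for $k\ne0$. Hence the random vectors $U^kp$, $k\in\mathbf Z$, are orthonormal for the inner product $\mathbf E(\cdot,\cdot)/\mathbf E\|p\|^2$. Bessel's inequality, (10) and (11) yield
$$\sum_{k\ge0}(\alpha_k-h\rho^k)^2\le\frac{4\varepsilon^2h^2}{1-\rho^2}.$$
If the lemma failed, the left side would exceed $\frac14h^2\rho^{2K}(1-\rho^{2K})/(1-\rho^2)$. This is impossible, because $e^4\varepsilon^2\le\rho^{2K}\le e^6\varepsilon^2\le1/2$. □

The next proof uses the standard fact that a Haar matrix remains Haar distributed on the directions not yet observed. See [4] for its use in query lower bounds.

**Lemma 5.** *For every $k\ge1$,*
$$\alpha_k\le2\Lambda\exp\Big(-k\eta+\frac{N\sinh^2\eta}{2\tau^2}\Big)+\frac{8Nk\Lambda}{d}.\tag{12}$$

*Proof.* *Step 1: integration by parts.* Let $\varphi(p)=(r_0^2-\|p\|^2)/2$. For any Lipschitz vector field $Y$ on the ball of $M$, the divergence theorem gives $\mathbf E(Y(p),p)=\mathbf E[\varphi\operatorname{div}Y]$. Apply this to $Y=p$ and, for fixed $U$ and $\zeta$, to $Y=U^{-k}(x^N-x^0)$. By Lemma 1,
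$$\alpha_k=d^{-1}\,\mathbf E_\varphi\operatorname{tr}\big(U^{-k}Z[S(U)]\big),\tag{13}$$
where $\mathbf E_\varphi$ is the expectation with probability weight $\varphi/\mathbf E\varphi$.

*Step 2: a rotation that the mechanism cannot observe.* Fix $p$ and $\zeta$. Let $u^s$ be the projection of $x^s-x^0$ on $M$. Reveal the vectors $Uu^s$ and $U^{-1}u^s$ one at a time, for $0\le s<N$. Each $u^s$ is determined by what was revealed before it.

By invariance of Haar measure and induction, $U$ remains uniformly distributed among the unitary operators consistent with the revealed vectors. At the end, consistency means having a prescribed restriction to the complex span $V$ of all the $u^s$ and $U^{-1}u^s$. The real dimension of $V$ is at most $4N$.

Let $\Pi$ and $\Pi'$ be the projectors on $V$ and on its orthogonal complement in $M$. For real $\theta$ put
$$U_\theta=U(\Pi+e^{\theta J}\Pi').$$
Then $(U_\theta,p,\zeta)$ has the same law as $(U,p,\zeta)$. It also produces the same pattern and record, and hence the same function $Z$. So (13) remains true with $U_\theta$ in place of $U$.

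The difference $U_\theta-e^{\theta J}U$ has rank at most $4N$. Therefore $U_\theta^{-k}-U^{-k}e^{-k\theta J}$ has rank at most $4Nk$ and norm at most $2$. By Lemma 3, replacing $U_\theta^{-k}$ by $U^{-k}e^{-k\theta J}$ changes the trace by at most $8Nk\Lambda$. We average over $\theta$ and use $e^{-k\theta J}=\cos k\theta\,I-\sin k\theta\,J$. This gives
$$\alpha_k\le2\,\mathbf E_\varphi\|\hat Z_k\|+\frac{8Nk\Lambda}d,\qquad \hat Z_k=\frac1{2\pi}\int_0^{2\pi}e^{-ik\theta}Z[S(U_\theta)]\,d\theta.\tag{14}$$
Here $\hat Z_k$ is a complex $n\times n$ matrix, and the scalar $i$ is not identified with $J$.

*Step 3: decay of the Fourier coefficient.* The matrix $\Sigma(\theta)=S(U_\theta)$ is affine in $(\cos\theta,\sin\theta)$, so it extends to complex $\theta$. At $\theta-i\eta$ this pair becomes
$$\cosh\eta\,(\cos\theta,\sin\theta)-i\sinh\eta\,(-\sin\theta,\cos\theta).$$
Consequently $\Sigma(\theta-i\eta)=w_+S_++w_-S_-$, where
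$$S_\pm=S\Big(U\big(\Pi+e^{\theta J}(\cosh\eta\,I\pm\tau J)\Pi'\big)\Big),\qquad w_\pm=\frac12\Big(1\mp\frac{i\sinh\eta}{\tau}\Big).$$

By (8), $\|S_\pm\|\le a(\cosh^2\eta+\tau^2)^{1/2}=R$, so $S_\pm\in\mathcal S$. Since $w_++w_-=1$, we may expand $Z$ in each of its at most $N$ arguments. Lemma 3 gives
$$\|Z[\Sigma(\theta-i\eta)]\|\le\Lambda(|w_+|+|w_-|)^N=\Lambda\Big(1+\frac{\sinh^2\eta}{\tau^2}\Big)^{N/2}.$$
The integrand in (14) is a trigonometric polynomial, so the path of integration can be shifted by $-i\eta$. On the new path $|e^{-ik\theta}|=e^{-k\eta}$, and (12) follows. □

**Theorem 1.** *If (5) holds, then every mechanism that meets A, B and C has*
$$N\ge(1-o(1))\,\frac{\kappa^2\ln^2(1/\varepsilon)}{2\ln(\Lambda/\varepsilon)}\qquad\text{as }\sigma\to0.$$
*This remains true if C is required only for pairs of economies with $\tilde b=b$ and $\tilde c-c$ constant.*

*Proof.* Only such pairs were used when C was applied above. Since $N_*\le\kappa^2\ell/2$, we may assume $N\le\kappa^2\ell$.

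Take $k$ from Lemma 4. Then $k\le4a\ell\le\kappa\ell$, $\rho^k\ge\varepsilon^2$ and $h\ge1/\kappa$. By (5),
$$\frac{8Nk\Lambda}d\le\frac{16\ell^2\varepsilon^3}\kappa\le\frac{h\rho^k}4.$$
Lemmas 4 and 5 now give
$$\frac{N\sinh^2\eta}{2\tau^2}\ge k(\eta-\omega)-\ln\frac{8\Lambda}h\ge K\eta-\Theta-\ln(16a),$$
where we used $\eta>\omega$ and $K\omega\le\ell$.

From $K\omega\ge\ell-3$ and $\omega\le\beta/a$ we get $K\eta\ge2\Theta(1-3/\ell)/\beta$. Also $\ln(16a)=o(\Theta)$. So the right side is at least $\big(\frac{1-\eta}{1+\eta}-o(1)\big)\Theta$. Finally, $\tau^2=(1-o(1))R^2/a^2$. Substituting $R$ and $a$, we obtain
$$N\ge(1-o(1))\,\frac{(1-\eta)^3}{1+\eta}\cdot\frac{\eta^2}{\sinh^2\eta}\cdot N_*.$$
Since $\eta$ is arbitrary, the theorem follows. □

**Corollary.** *For every $C>0$ there is $\mu_0>0$ with the following property. Let $\kappa\ge1/\mu_0$, $\varepsilon\le\mu_0$ and $\Lambda=\varepsilon^{-\mu_0\kappa}$, and let (5) hold. Then every mechanism that meets A and B in at most $C\kappa\ln(1/\varepsilon)$ steps has sensitivity greater than $\Lambda$.*

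*Proof.* Here $\Theta\le2\mu_0\kappa\ell$ and $\sigma\le2\mu_0$. If the sensitivity were at most $\Lambda$, then for small $\mu_0$ Theorem 1 would give $N\ge N_*/2\ge\kappa\ell/(8\mu_0)>C\kappa\ell$. □

In particular, the corollary applies to the extragradient method.

## 5. Projected pseudo-gradient method with adaptive expectations

Assumption (5) is not needed in this section. Write $g^s=g(y^s)$. Each market keeps a running average $\bar g^s$ of its own profit or excess demand. It reacts both to the current value and to the revision of this average:
$$\bar g^{s+1}=\bar g^s+\mu(g^s-\bar g^s),\qquad y^{s+1}=P_\Omega\big(y^s+tg^s+t(\bar g^{s+1}-\bar g^s)\big),\qquad \bar g^0=g^0.\tag{15}$$
Like (3), this takes one evaluation and one projection per step.

For $\mu=0$ it is (3), and for $\mu=1$ it is the method of Malitsky and Tam [7]. Without the projection it belongs to the family considered in [10]. What we add is a sensitivity bound with the sharp constant, for the choice
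$$0<t\kappa\le1/10,\qquad \mu=5t\kappa.$$

Put $r^s=g^s-\bar g^s$ and $z^{s+1}=y^s+tr^s$. Then $r^0=0$, $z^1=y^0$, and $y^s=P_\Omega(z^s+t\bar g^s)$ for $s\ge1$.

Let $\Delta$ denote the difference between two runs, possibly with different economies or starting points. The projection satisfies $\|\Delta y^s\|^2\le(\Delta z^s+t\Delta\bar g^s,\Delta y^s)$. Expanding $\|\Delta y^s+t\Delta r^s\|^2$, as in the analysis of Tseng's method [12], we get for $s\ge1$
$$\|\Delta z^{s+1}\|^2\le\|\Delta z^s\|^2-\|\Delta z^s-\Delta y^s\|^2+2t(\Delta g^s,\Delta y^s)+t^2\|\Delta r^s\|^2.\tag{16}$$

**Lemma 6.** *The method (15) satisfies $\|y^N-y^*\|\le2e^{-Nt/(1+4t)}\|y^0-y^*\|$.*

*Proof.* Let $D_s=\|y^s-z^s\|$. We have $r^s=(1-\mu)r^{s-1}+g^s-g^{s-1}$ and $\|y^s-y^{s-1}\|\le D_s+t\|r^{s-1}\|$. Hence $\|r^s\|\le(1-4t\kappa)\|r^{s-1}\|+\kappa D_s$. By convexity of the square,
$$\|r^s\|^2\le(1-4t\kappa)\|r^{s-1}\|^2+\frac{\kappa}{4t}D_s^2.$$

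Put $V_s=\|z^s-y^*\|^2+(t/\kappa)\|r^{s-1}\|^2$. Apply (16) with the second run resting at $y^*$. Together with the last inequality, this gives
$$V_{s+1}\le\|z^s-y^*\|^2-\tfrac12D_s^2-2t\|y^s-y^*\|^2+(1-2t)\frac t\kappa\|r^{s-1}\|^2.$$
By the Cauchy–Schwarz inequality, $\frac12D_s^2+2t\|y^s-y^*\|^2\ge\frac{2t}{1+4t}\|z^s-y^*\|^2$. Therefore $V_{s+1}\le\big(1-\frac{2t}{1+4t}\big)V_s$.

It remains to note that $V_1=\|y^0-y^*\|^2$ and
$$\|y^N-y^*\|\le\|z^{N+1}-y^*\|+t\|r^N\|\le2V_{N+1}^{1/2}.\qquad\square$$

**Lemma 7.** *Let $\xi=\dfrac{t^2\kappa^2}{1-\mu}-2(1-\eta)t$. After $N$ steps, the sensitivity of (15) is at most*
$$\frac3\eta\max\big\{1,(1-\xi)^{-N/2}\big\}.$$

*Proof.* Take two runs from $y^0$ with $\|g-\tilde g\|_\infty=\delta$, and put
$$W_s=\|\Delta z^s\|^2+\frac{t^2}{\mu(1-\mu)}\|\Delta\bar g^s\|^2.$$
The identity
$$\|\Delta\bar g^{s+1}\|^2=(1-\mu)\|\Delta\bar g^s\|^2+\mu\|\Delta g^s\|^2-\mu(1-\mu)\|\Delta r^s\|^2$$
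cancels the last term of (16). We obtain
$$W_{s+1}\le2(\Delta z^s,\Delta y^s)-\|\Delta y^s\|^2+\frac{t^2}\mu\|\Delta\bar g^s\|^2+2t(\Delta g^s,\Delta y^s)+\frac{t^2}{1-\mu}\|\Delta g^s\|^2.$$

By (1), $(\Delta g^s,\Delta y^s)\le-\|\Delta y^s\|^2+\delta\|\Delta y^s\|$ and $\|\Delta g^s\|\le\kappa\|\Delta y^s\|+\delta$. So the last two terms sum to at most
$$\Big(\frac{t^2\kappa^2}{1-\mu}-2t\Big)\|\Delta y^s\|^2+3t\delta\|\Delta y^s\|+t\delta^2\le\xi'\|\Delta y^s\|^2+\frac{4t\delta^2}\eta,$$
where $\xi'=\xi-\eta t$. Note that $|\xi'|\le1/5$ and $\xi'\ge-\mu$. Next,
$$2(\Delta z^s,\Delta y^s)-(1-\xi')\|\Delta y^s\|^2\le\frac{\|\Delta z^s\|^2}{1-\xi'},\qquad 1-\mu\le\frac1{1-\xi'}.$$
Hence $W_{s+1}\le W_s/(1-\xi')+4t\delta^2/\eta$. Also $W_1\le t\delta^2$.

Write $\frac1{1-\xi'}=\frac1{1-\xi}\big(1-\frac{\eta t}{1-\xi'}\big)$ and sum the geometric series. This gives
$$W_N\le5\eta^{-2}\delta^2\max\{1,(1-\xi)^{-N}\}.$$
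Finally, $\|\Delta y^N\|\le\|\Delta z^N\|+t\|\Delta\bar g^N\|\le(5W_N/4)^{1/2}$. □

**Theorem 2.** *For all $n$, $m$ and $A$ there is a mechanism that meets A, B and C with*
$$N\le(1+o(1))\,\frac{\kappa^2\ln^2(1/\varepsilon)}{2\ln(\Lambda/\varepsilon)}\qquad\text{as }\sigma\to0.$$
*It consists of steps (15), possibly followed by steps (3).*

*Proof.* All the rules are Lipschitz, so B holds. Run (15) for $N_1$ steps, where
$$t=\frac{2(1-2\eta)\Theta}{\kappa^2\ell},\qquad N_1=\Big\lceil\frac{(1+4t)(\ell+1)}t\Big\rceil=(1+o(1))\frac{N_*}{1-2\eta}.$$
Here $t\kappa\le2\sigma$, so $\mu=o(1)$. Lemma 6 gives A.

For small $\sigma$ we have $(1-2\eta)/(1-\mu)\le1-\eta$. Hence $\xi\le2(1-\eta)t\ln\Lambda/\ell$, and this upper bound is $o(1)$. By Lemma 7 the sensitivity is at most $(3/\eta)\Lambda^{1-\eta/2}$. This proves C when $\Lambda\ge(3/\eta)^{2/\eta}$.

For smaller $\Lambda$, append $N_2=\lceil\frac83\kappa^2\ln(9/\eta)\rceil$ steps of (3) with step length $1/(2\kappa^2)$. For these steps $q\le1-3/(8\kappa^2)$, so they preserve A. By (4) they reduce the sensitivity to at most $\Lambda/3+4/3\le\Lambda$. In this case $\Theta=(1+o(1))\ell$, and therefore $N_2=o(N_*)$.

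Since $\eta$ is arbitrary, the theorem follows. □

## 6. Concluding remarks

Under (5), Theorems 1 and 2 show that the least number of steps compatible with A–C is $(1+o(1))N_*$. For any fixed $\Lambda\ge2$, as $\kappa\to\infty$ and $\varepsilon\to0$, this is $(\frac12+o(1))\kappa^2\ln(1/\varepsilon)$, one quarter of the bound in [8]. Allowing sensitivity $\varepsilon^{-j}$ with $j$ fixed raises the gain only to the factor $4(1+j)$.

The sensitivity in question shows itself in small perturbations. By A and (2), any accurate mechanism obeys the bound (2) up to an additive error proportional to $\varepsilon$. The lower bound concerns the derivative of the computed plan with respect to prices. This is the quantity one obtains when comparative statics is done by differentiating the mechanism.

The price functions in Lemma 3 are smooth, but they need not be gradients, and their second derivatives are not uniformly bounded. Theorem 1 therefore says nothing about classes of economies restricted in either of these ways. We also do not know whether requirement B can be dropped, or how far the dimension in (5) can be reduced.
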